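# How to identify a flow map: Three self-distillation losses via one lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flow map models generate samples in a few steps by learning the solution operator of a probability flow. Boffi, Albergo and Vanden-Eijnden showed that this operator is the unique minimizer of three self-distillation objectives: Lagrangian, Eulerian and progressive. Their proof establishes three characterizations of the flow map, each in both directions. We replace these with one lemma: *an Eulerian map and a Lagrangian map with the same velocity are equal.* The lemma is a one-line computation, and the theorem follows because the true flow map is of both kinds. The argument takes no spatial derivative of the true flow, so it applies to every continuous, one-sided Lipschitz drift.

## 1 Introduction

Sampling from a flow-based generative model means integrating a learned differential equation (Lipman et al., 2022; Albergo et al., 2023). Consistency models (Song et al., 2023) and flow map models (Boffi et al., 2024) save this cost by learning to jump along its trajectories.

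The main result of Boffi et al. (2025), their Proposition 2.3, says that the jumps can be learned without a teacher. Add any one of three consistency penalties to the flow matching loss, and the sum has the true flow map as its unique minimizer. The original proof first derives three identities for the flow map. It then proves their converses, by uniqueness for ODEs, by the method of characteristics, and by a Taylor expansion. Does one mechanism account for all three objectives?

> *We compare the Eulerian and Lagrangian conditions with each other, and obtain all three uniqueness statements from that comparison.*

The Lagrangian condition lets us split an Euler step off the end of a jump. The Eulerian condition lets us absorb an Euler step into the start of one. So run a Lagrangian map from time $s$ to time $u$, and then an Eulerian map from $u$ to $t$. Moving $u$ passes an Euler step from one map to the other and leaves the composite unchanged. The composite is the Eulerian map at $u=s$ and the Lagrangian map at $u=t$, so the two are equal. A left inverse equals a right inverse for the same reason.

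Our contributions are:

1. **A single uniqueness argument.** We prove the theorem for all three objectives from Lemma 2.2. The complete proof is Appendix B, which relies only on the textbook facts in Appendix A.
2. **Explicit hypotheses.** We state the regularity that the theorem needs, drop the tacit assumption that the true flow is differentiable in space, and treat training distributions without full support.

## 2 Theoretical framework

### 2.1 Interpolants and their flow

Let $I_t=\alpha_tx_0+\beta_tx_1$ be a stochastic interpolant. Here $\alpha,\beta\in C^1([0,1])$, with $\alpha_0=\beta_1=1$ and $\alpha_1=\beta_0=0$, and $(x_0,x_1)$ is any coupling of a base and a target distribution on $\mathbb R^d$. Put

$$
\rho_t=\mathsf{Law}(I_t),\qquad b_t(x)=\mathbb E[\dot I_t\mid I_t=x],\qquad c=\int_0^1\mathbb E|b_t(I_t)-\dot I_t|^2\,dt .
$$

We take $c<\infty$, since otherwise every objective below is identically infinite.

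**Assumption 2.1.** The drift $b$ is continuous on $[0,1]\times\mathbb R^d$, and there is $C>0$ such that $(b_t(x)-b_t(y))\cdot(x-y)\le C|x-y|^2$ for all $t,x,y$.

For $s\le t$, the *flow map* $X_{s,t}$ sends $x_s$ to $x_t$ along any solution of $\dot x_t=b_t(x_t)$. By standard well-posedness (Appendix A), $X_{s,t}$ is $e^C$-Lipschitz, and

$$
X_{s,t}=X_{u,t}\circ X_{s,u}\quad(s\le u\le t),\qquad X_{s,t}(x)=x+(t-s)v_{s,t}(x), \tag{1}
$$

where $v$ is continuous and $v_{t,t}=b_t$.

### 2.2 Comparing Eulerian and Lagrangian maps

A *tangent family* is a family of maps $Y_{s,t}(x)=x+(t-s)w_{s,t}(x)$, for $0\le s\le t\le1$, with $w$ continuous and $w_{t,t}=b_t$. Write $\Phi_{u,h}(x)=x+hb_u(x)$ for the Euler step. By continuity of $w$, a short jump is an Euler step to first order:

$$
Y_{u,u+h}=\Phi_{u,h}+o(h). \tag{2}
$$

Throughout, $h\downarrow0$ with the point $x$ and the other times fixed. No uniformity is required.

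Call $Y$ *regular* if it is locally Lipschitz in $x$ uniformly in the times, or if it is differentiable in $(s,x)$ for $0<s<t<1$. In either case an $o(h)$ error passes through it:

$$
Y_{u+h,t}\big(\Phi_{u,h}(x)+o(h)\big)=Y_{u+h,t}\big(\Phi_{u,h}(x)\big)+o(h). \tag{3}
$$

We write the Lagrangian, Eulerian and progressive (semigroup) conditions as composition rules, each required for all $0<s<u<t<1$:

$$
Y_{s,u+h}=\Phi_{u,h}\circ Y_{s,u}+o(h), \tag{L}
$$

$$
Y_{u,t}=Y_{u+h,t}\circ\Phi_{u,h}+o(h), \tag{E}
$$

$$
Y_{s,t}=Y_{u,t}\circ Y_{s,u}. \tag{P}
$$

The first two are (P) at the times $(s,u,u+h)$ and $(u,u+h,t)$, with the short jump replaced by an Euler step. Hence (2) and (3) give, for any tangent family,

$$
\text{(P)}\Rightarrow\text{(L)},\qquad\qquad \text{(P) and regular}\Rightarrow\text{(E)}. \tag{4}
$$

**Lemma 2.2 (Eulerian equals Lagrangian).** *Let $Y$ and $Z$ be tangent families. If $Y$ is regular and satisfies* (E), *and $Z$ satisfies* (L), *then $Y=Z$.*

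### 2.3 The minimizer of self-distillation

For a candidate $\hat v$, set $\hat X_{s,t}(x)=x+(t-s)\hat v_{s,t}(x)$ and define the residuals

$$
\begin{aligned}
R_{\mathsf{LSD}}(x)&=\partial_t\hat X_{s,t}(x)-\hat v_{t,t}(\hat X_{s,t}(x)),\\
R_{\mathsf{ESD}}(x)&=\partial_s\hat X_{s,t}(x)+\nabla\hat X_{s,t}(x)\,\hat v_{s,s}(x),\\
R_{\mathsf{PSD}}(x)&=\hat X_{s,t}(x)-\hat X_{u,t}(\hat X_{s,u}(x)).
\end{aligned}
$$

For $\mathsf D\in\{\mathsf{LSD},\mathsf{ESD},\mathsf{PSD}\}$, let $\mathcal L_{\mathsf D}(\hat v)$ be the integral of $\mathbb E|R_{\mathsf D}(I_s)|^2$ over $0<s<t<1$, or over $0<s<u<t<1$ for PSD. The self-distillation objective is

$$
\mathcal L_{\mathsf{SD}}(\hat v)=\int_0^1\mathbb E|\hat v_{t,t}(I_t)-\dot I_t|^2\,dt+\mathcal L_{\mathsf D}(\hat v). \tag{5}
$$

Derivatives need only exist from the right. We read $R_{\mathsf{ESD}}$ as one directional derivative, that of $h\mapsto\hat X_{s+h,t}(x+h\hat v_{s,s}(x))$ at $h=0$. This agrees with the formula above wherever $\hat X$ is differentiable. By the definition of a derivative, a tangent family has zero LSD or ESD residual exactly when it satisfies (L) or (E), respectively. It has zero PSD residual exactly when it satisfies (P).

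We minimize over continuous $\hat v$ whose chosen residual exists and is continuous at the times of integration. For ESD, which differentiates $\hat X$ in space, we take $\hat X$ regular. Every $C^1$ candidate qualifies for all three objectives, and every continuous candidate qualifies for PSD.

**Theorem 2.3 (Self-distillation; Boffi et al., 2025).** *Let Assumption 2.1 hold, and let $\mathsf D$ be LSD, ESD or PSD. Then the slope $v$ of the flow map in* (1) *minimizes $\mathcal L_{\mathsf{SD}}$. If the training measure $\rho_t(dx)\,dt$ has full support, then $v$ is the unique minimizer: every minimizer equals $v$ for all $0\le s\le t\le1$ and all $x\in\mathbb R^d$.*

The proof, in Appendix B, applies Lemma 2.2 with the flow map in one slot and a minimizer in the other.

## 3 Analytical aspects

**What the proof saves.** Boffi et al. (2025) pass through their Proposition E.2, Lemma 2.1 and Proposition 2.2, and then carry out the minimization once per objective. Here the Lagrangian and Eulerian equations for $X$ need no derivation of their own, because the substitution (4) serves for both $X$ and a PSD minimizer. Uniqueness for the ODE and uniqueness for the transport PDE become the same statement, Lemma 2.2. Their Proposition 2.2, for ordered times, is an immediate consequence. We keep two of their steps: the regression identity for flow matching, and the implication (P) $\Rightarrow$ (L).

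**Regularity.** Assumption 2.1 is their Assumption E.1, together with the continuity that their existence and limit arguments use. They do not name a class of candidates, and they pass directly from a vanishing loss to a pointwise identity. We use continuous residuals and full support for that step only. They also differentiate $X$ in space, which a one-sided Lipschitz bound does not justify: the flow of $b(x)=|x|$ has a kink at the origin. Our argument needs only that $X$ is Lipschitz.

**Support.** Full support holds, for example, for an independent Gaussian base with $\alpha_t>0$ on $[0,1)$. Uniqueness on all of $\mathbb R^d$ cannot hold without it. Indeed, suppose the training measure misses an open set, and add to $b$ a nonzero smooth field with compact support in that set. The result is another version of the conditional expectation that satisfies Assumption 2.1, so its flow gives a second minimizer.

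The same proof still identifies the map at every point that the interpolant visits. The two hypotheses below are standing ones in Boffi et al. (2025), who impose the one-sided Lipschitz condition on every ODE they study.

**Proposition 3.1 (Arbitrary support).** *Suppose that $X_{0,t}\sharp\rho_0=\rho_t$ for all $t$. Let $\hat v$ minimize $\mathcal L_{\mathsf{SD}}$, and suppose that $\hat v_{t,t}$, like $b$, satisfies Assumption 2.1. Then $\hat X_{s,t}=X_{s,t}$ on $\operatorname{supp}\rho_s$ for all $0\le s\le t\le1$.*

The proof is in Appendix C.1.

**Approximate minimizers.** Proposition 2.4 of Boffi et al. (2025) is a separate claim, which bounds the Wasserstein error of $\hat X_{0,1}$ by the LSD or ESD objective. We do not reprove it, because it fails as stated. The losses average over $(s,t)$ and can overlook an error concentrated near $s=0$ or $t=1$. Appendix C.2 gives an example. Theorem 2.3 is unaffected.

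## 4 Related work

**Flow maps and self-distillation.** Theorem 2.3 is due to Boffi et al. (2025), who build on the characterizations in Boffi et al. (2024). It has been carried over to manifolds (Davis et al., 2025), language models (Lee et al., 2026) and stochastic dynamics (McCallum et al., 2026). These proofs follow the original outline and reduce the minimization to separately established characterizations. Shen et al. (2026) identify the stationary points of stopgradient variants over $C^1$ models. They use uniqueness for the transport equation in the Eulerian case and for the ODE in the Lagrangian case.

It is known that the differential conditions are limits of the semigroup condition, which is the content of (4); see Boffi et al. (2025), Guo et al. (2025) and Li et al. (2026). Compositions of a model with the true flow at a moving intermediate time appear in Shen et al. (2026) and Nath et al. (2026), where they describe training dynamics.

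**Evolution equations.** The device behind Lemma 2.2 is classical. Differentiating a product of two propagators in the middle time proves uniqueness for linear evolution systems (Pazy, 1983, Chapter 5). Its nonlinear form gives the Alekseev–Gröbner formula, and its discrete form is "Lady Windermere's fan" (Hairer et al., 1993). For $Z=X$ and differentiable $Y$, it is the argument by characteristics that Boffi et al. (2025) use for ESD. Our contribution is to state it for two arbitrary tangent families and without Jacobians, so that it settles all three objectives.

## 5 Conclusion

The three self-distillation objectives share a minimizer because they test one composition law. PSD tests it on all pairs of jumps, LSD when the last jump is short, and ESD when the first is short. Moving the intermediate time shows that either short test already determines the map. The result concerns exact minimizers of the population losses and does not address the convergence of training.

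## References

- M. S. Albergo, N. M. Boffi, E. Vanden-Eijnden (2023). Stochastic interpolants: A unifying framework for flows and diffusions. arXiv:2303.08797.
- N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden (2024). Flow map matching with stochastic interpolants: A mathematical framework for consistency models. arXiv:2406.07507.
- N. M. Boffi, M. S. Albergo, E. Vanden-Eijnden (2025). How to build a consistency model: Learning flow maps via self-distillation. arXiv:2505.18825.
- O. Davis et al. (2025). Generalised flow maps for few-step generative modelling on Riemannian manifolds. arXiv:2510.21608.
- Y. Guo et al. (2025). SplitMeanFlow: Interval splitting consistency in few-step generative modeling. arXiv:2507.16884.
- E. Hairer, S. P. Nørsett, G. Wanner (1993). *Solving Ordinary Differential Equations I*, 2nd ed. Springer.
- C. Lee et al. (2026). Flow map language models: One-step language modeling via continuous denoising. arXiv:2602.16813.
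- Z. Li, D. Chen, J. He, B. Zhu (2026). Physics-informed one-step generation on long-short flow maps. arXiv:2611.01651.
- Y. Lipman et al. (2022). Flow matching for generative modeling. arXiv:2210.02747.
- S. McCallum et al. (2026). Strong stochastic flow maps. arXiv:2606.01086.
- I. Nath, T. Stanic, A. J. Bose, G. Gidel, Q. Bertrand (2026). On the stability and convergence of flow map training. arXiv:2610.20674.
- A. Pazy (1983). *Semigroups of Linear Operators and Applications to Partial Differential Equations*. Springer.
- M. W. Shen, M. Goldstein, Z. Wang, A. Puli, R. Ranganath (2026). How I learned to stop worrying and love StopGrads: Stationarity, convergence, and a case study on flow map learning. arXiv:2609.16222.
- Y. Song, P. Dhariwal, M. Chen, I. Sutskever (2023). Consistency models. arXiv:2303.01469.

## A Background on differential equations

We recall two textbook facts with their proofs.

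**Well-posedness.** Peano's theorem gives local solutions. The bound $\frac{d}{dt}|x_t|^2\le(2C+1)|x_t|^2+|b_t(0)|^2$ extends them to $t=1$, with position and speed uniformly bounded for bounded initial data. Any two solutions satisfy $\frac{d}{dt}|x_t-y_t|^2\le2C|x_t-y_t|^2$. This gives forward uniqueness, the composition law in (1), and the Lipschitz constant $e^C$.

For $s\le s'\le t$ we then have $|X_{s,t}(x)-X_{s',t}(x)|\le e^C|X_{s,s'}(x)-x|$. Together with the bound on speed, this makes $X$ jointly continuous. The rest of (1) is the integral form of the ODE, with

$$
v_{s,t}(x)=\int_0^1 b_r(X_{s,r}(x))\,d\theta,\qquad r=s+\theta(t-s).
$$

**Zero right derivative.** If $H:[s,t]\to\mathbb R^d$ is continuous and has zero right derivative on $(s,t)$, then $H(s)=H(t)$. To see this, fix $a\in(s,t)$ and $\varepsilon>0$. The largest $u\in[a,t]$ with $|H(u)-H(a)|\le\varepsilon(u-a)$ must be $t$, since otherwise the inequality would persist just beyond $u$. Now let $\varepsilon\downarrow0$ and $a\downarrow s$.

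## B Proofs

**Proof of Lemma 2.2.** Fix $x$ and $0<s<t<1$, and consider the continuous function

$$
H(u)=Y_{u,t}(Z_{s,u}(x)),\qquad s\le u\le t.
$$

For $s<u<t$, put $z=Z_{s,u}(x)$. Using (L) for $Z$, then (3), then (E) for $Y$,

$$
H(u+h)=Y_{u+h,t}\big(\Phi_{u,h}(z)+o(h)\big)=Y_{u+h,t}\big(\Phi_{u,h}(z)\big)+o(h)=H(u)+o(h).
$$

So $H$ has zero right derivative, and $Y_{s,t}(x)=H(s)=H(t)=Z_{s,t}(x)$. The remaining times follow by continuity. ∎

**Proof of Theorem 2.3.** Since $b_t(I_t)=\mathbb E[\dot I_t\mid I_t]$, conditioning on $I_t$ gives

$$
\mathcal L_{\mathsf{SD}}(\hat v)=c+\int_0^1\mathbb E|\hat v_{t,t}(I_t)-b_t(I_t)|^2\,dt+\mathcal L_{\mathsf D}(\hat v)\ \ge\ c. \tag{6}
$$

The flow map $X$ is a regular tangent family that satisfies (P). By (4), it also satisfies (L) and (E). All three of its residuals therefore vanish, so $v$ is a candidate and $\mathcal L_{\mathsf{SD}}(v)=c$.

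Let $\hat v$ be any minimizer. Then both terms added to $c$ in (6) are zero. Each integrates a continuous nonnegative function against a measure of full support, so both functions vanish identically. Thus $\hat X$ is a tangent family with zero residual.

For LSD, and for PSD by (4), $\hat X$ satisfies (L), and we apply Lemma 2.2 with $(Y,Z)=(X,\hat X)$. For ESD, $\hat X$ is regular and satisfies (E), and we apply it with $(Y,Z)=(\hat X,X)$. Either way $\hat X=X$. Hence $\hat v_{s,t}=v_{s,t}$ for $s<t$, and both equal $b_t$ for $s=t$. ∎

## C Further details on the scope of the theorem

Nothing in this appendix is used in the proof of Theorem 2.3.

### C.1 Arbitrary support

**Proof of Proposition 3.1.** Write $S_t=\operatorname{supp}\rho_t$ and $\hat b_t=\hat v_{t,t}$. As before, both terms added to $c$ in (6) are zero. The paths of $I$ are continuous, so by Tonelli's theorem the two integrands almost surely vanish at all interior times. By continuity in $x$, at all such times $\hat b_t=b_t$ on $S_t$ and $R_{\mathsf D}=0$ on $S_s$.

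The continuous map $X_{s,u}$ pushes $\rho_s$ to $\rho_u$, so it sends $S_s$ into $S_u$. A trajectory of $b$ that starts in $S_s$ is therefore also a trajectory of $\hat b$. Hence the flow map $X'$ of $\hat b$ satisfies $X'_{s,t}=X_{s,t}$ on $S_s$.

Now repeat Appendix B with $\hat b$ and $X'$ in place of $b$ and $X$, for fixed $0<s<t<1$ and $x\in S_s$. The proof of Lemma 2.2 uses (L) only for the starting point $(s,x)$, and (P) for that starting point implies (L) for it. It uses (E) only at the points $(u,Z_{s,u}(x))$. For LSD and PSD we have $Y=X'$, which satisfies (E) everywhere. For ESD we have $Z=X'$, so $Z_{s,u}(x)\in S_u$, where $\hat X$ satisfies (E). In all cases $\hat X_{s,t}(x)=X'_{s,t}(x)=X_{s,t}(x)$.

The case $s=t$ is trivial, and $t=1$ follows by continuity. For $s=0$ and $x\in S_0$, apply the result at the starting point $(r,X_{0,r}(x))$ and let $r\downarrow0$. ∎

### C.2 Averaged losses and one-step error

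Suppose that $\mathcal L_{\mathsf{SD}}(\hat v)\le\varepsilon$ and that $\hat v_{t,t}$ is $\hat L$-Lipschitz. Proposition 2.4 of Boffi et al. (2025) asserts that $\mathsf W_2^2(\hat X_{0,1}\sharp\rho_0,\rho_1)$ is at most $4e^{1+2\hat L}\varepsilon$ for LSD and at most $2e(1+e^{2\hat L})\varepsilon$ for ESD.

Take independent $x_0,x_1\sim\mathsf N(0,1)$, with $\alpha_t=\cos(\pi t/2)$ and $\beta_t=\sin(\pi t/2)$. Then $\dot I_t$ is independent of $I_t$, so $b=0$ and $c=\pi^2/4$. For an integer $M\ge1$ and $n=M^2$, let

$$
\hat X_{s,t}(x)=x+M(t-s)^2(1-s)^n\ \ \text{for LSD},\qquad
\hat X_{s,t}(x)=x+M(t-s)^2\,t^n\ \ \text{for ESD}.
$$

In both cases $\hat v_{t,t}=0$, so $\hat L=0$. The residuals are $2M(t-s)(1-s)^n$ and $-2M(t-s)t^n$, and in both cases

$$
\mathcal L_{\mathsf{SD}}(\hat v)=\frac{\pi^2}{4}+\frac{2M^2}{3(n+2)}<4 .
$$

With $\varepsilon=4$, both asserted bounds equal $16e<44$. But $\hat X_{0,1}$ is translation by $M$, so $\mathsf W_2^2=M^2$, which exceeds them once $M\ge7$.
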